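\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dN}{\mathbb{N}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\false}{\mathrm{false}}
\newcommand{\nexp}{\textnormal{\textsc{NExpTime}}}

\begin{document}

\title{Instantiation modulo Integers with Integer-Valued Functions:\\
a Trichotomy for Guard Formats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
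Complete instantiation schemes for linear integer arithmetic with
uninterpreted functions usually forbid cyclic dependencies between
quantified variables and function values. We determine which
dependencies can be allowed. Clause sets are grouped by their
\emph{format}, which records the sorts and signs of the variables in
each arithmetic guard and ignores the size of the coefficients;
comparisons $x\le y$ within a sort and ground bounds are always allowed.
Every format falls into one of three cases, which can be recognized in
polynomial time. In the first, there is a finite complete instantiation
scheme. In the second, some unsatisfiable sets have no finite
unsatisfiable set of ground instances, and yet satisfiability is
decidable. It is \nexp-complete in both cases. In the third,
satisfiability is $\Sigma^1_1$-complete. The decision procedure rests on
a canonical form for integer-valued functions of any arity that satisfy
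a fixed Boolean combination of linear inequalities on all increasing
tuples of natural numbers.
\end{abstract}

\section{Introduction}

Verification conditions often combine quantifiers, linear integer
arithmetic and uninterpreted functions, the latter standing for arrays,
fields or Skolem functions. Satisfiability in this logic is
$\Sigma^1_1$-complete \cite{Halpern}, and even very small universal
fragments are undecidable \cite{HVWundec}. SMT solvers therefore
instantiate the quantifiers with ground terms, and it is important to
know when this loses nothing.

The array property fragment of Bradley, Manna and Sipma \cite{BMS} is
the basic positive result. Its quantified variables may be compared with
each other by $\le$ and with ground terms, and it suffices to
instantiate them with the ground indices of the problem. Echenim and
Peltier \cite{EP10} showed that the \emph{upper} bounds of the variables
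are enough, together with one large constant $\chi$. Their scheme was
later extended to nested theories \cite{EP13}, and Horbach, Voigt and
Weidenbach \cite{HVW} choose between upper and lower bounds variable by
variable. In these works the bounds are ground. If an integer computed
from quantified variables may serve as a bound or as an index, the
problem becomes undecidable \cite{BMS}. Ge and de Moura \cite{GdM}
recover completeness when such dependencies are stratified. At the end
of \cite{EP10}, the authors ask how more general functions of range
$\dZ$ can be admitted without losing completeness, and suggest that
there may be decidable classes generalizing those of \cite{GdM}.

In this paper we answer both questions for all classes that are defined
by the sorts and signs of the variables in the guards. We call such a
description a \emph{format} and associate a directed graph with it. If
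the graph is acyclic, there is a finite complete instantiation scheme.
If it has a cycle, there is none. However, a cycle does not by itself
cause undecidability. What does is a \emph{knot}: a set of sorts each of
which can be bounded \emph{both from above and from below} in terms of
that set. For a format with a knot, satisfiability is
$\Sigma^1_1$-complete. For every other format it is \nexp-complete, and
reduces to a single quantifier-free problem of linear arithmetic. For
instance, with a single sort, one may add to the array property fragment
with integer elements all guards such as $f(x,y)-2g(z)\le x$, with
functions of any arity. One may instead add all guards such as
$x\le f(x,y)-2g(z)$, but one may not add both kinds. The classification
is of formats: a format with a knot may still have decidable subclasses
defined by finer restrictions.

The starting point is the asymmetry exploited in \cite{EP10}. Lower
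bounds do not contribute to the instantiation set, so they may depend on
anything. The difficulty lies in $\chi$. The clauses can now state
$\forall x.\,f(x)>x$, so no constant is large enough, and $\chi$ must be
replaced by an infinite sequence $\chi_1<\chi_2<\cdots$. The resulting
ground problem is infinite, but invariant under increasing renamings of
the indices. Our main technical result is that such \emph{uniform
systems} can be solved over $\dZ$. If there is a solution, there is one
in which each unknown is a fixed linear combination of rapidly growing
powers attached to subsets of its indices.

Uniform systems in which each constraint involves two indices correspond
to Ramsey quantifiers in Presburger arithmetic. These were eliminated by
Schmerl and Simpson \cite{SS} for sequences of numbers, and in
polynomial time by Bergstr\"a\ss er, Ganardi, Lin and Zetzsche
\cite{BGLZ} for sequences of vectors and existential formulas. The
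latter show that a witness attached to a pair of indices can be chosen
as a sum of values attached to each index, which is a precursor of our
canonical form. We need unknowns indexed by tuples of any length, with
constraints between overlapping tuples. Orbit-finite integer linear
programming, which is undecidable \cite{GHL}, is a different problem: it
allows infinite sums and asks for finitely supported solutions. Other
ways of going beyond finite instantiation include the array logic of
Habermehl, Iosif and Vojnar \cite{HIV}, which has richer guards on
indices but restricts the constraints on values, and the ordered
self-cycle fragments of Elad and Shoham \cite{ES}, which have one
variable of the cyclic sort and an axiomatized order in place of
arithmetic.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the
notation, and Section~\ref{sec:formats} defines formats and states the
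classification. Section~\ref{sec:inst} presents the finite and the
infinite instantiation schemes. Uniform systems are solved in
Section~\ref{sec:uniform}, which can be read independently.
Section~\ref{sec:proof} completes the proof of the classification, and
Section~\ref{sec:appl} gives applications.

\section{Preliminaries}\label{sec:prelim}

We write $\dN=\{1,2,\ldots\}$ and $[m]=\{1,\ldots,m\}$. \emph{Increasing}
means strictly increasing, and numerals are written in binary.

We fix a finite nonempty set of \emph{sorts}. Every sort denotes $\dZ$;
sorts only restrict the places where a variable may occur. Each variable
has a sort. Each uninterpreted symbol $f$ has a list of argument sorts
$s_1,\ldots,s_k$ and denotes a function $\dZ^k\to\dZ$. It is a
\emph{constant} if $k=0$. A \emph{read} is a term $f(x_1,\ldots,x_k)$
where $x_j$ is a variable of sort $s_j$. A \emph{value term} is a linear
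combination of reads with integer coefficients, plus an integer. An
occurrence of a variable that is not below an uninterpreted symbol is
\emph{bare}.

\begin{definition}
A \emph{guard} is an atom $a_1x_1+\cdots+a_rx_r\le t$, where $r\ge1$,
the $x_i$ are distinct variables, the $a_i$ are nonzero integers, and
$t$ is a value term, which may contain the $x_i$. A
\emph{$\dZ$-clause} is an expression $\Lambda\to\psi$, where $\Lambda$
is a possibly empty conjunction of guards and $\psi$ is a Boolean
combination of inequalities between value terms.
\end{definition}

The name is adapted from \cite{EP10}. We freely move summands across
$\le$, and an equation abbreviates two inequalities. An
\emph{interpretation} $I$ assigns a function $f^I$ to each symbol $f$,
and $t^I(\alpha)$ denotes the value of $t$ under an assignment $\alpha$
of integers to the variables. $I$ is a \emph{model} of $\Lambda\to\psi$
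if every assignment that satisfies $\Lambda$ satisfies $\psi$.

\emph{Ground terms} are built from numerals and uninterpreted symbols
using addition, multiplication by an integer, $\max$, and division
$\lfloor\cdot/a\rfloor$ by a positive integer; ceilings are then
definable. A \emph{ground instance} of a clause is obtained by replacing
its variables by ground terms. By Ackermann's reduction, the
satisfiability of a finite set of ground instances is expressed by an
existential Presburger sentence. Deciding such sentences is in NP
\cite{BT}.

Every sentence of linear integer arithmetic with uninterpreted symbols
can be turned into an equisatisfiable finite set of $\dZ$-clauses.
Encode predicates as functions, Skolemize, and assign sorts to variables
and argument positions; a single sort is always possible. Then
\emph{flatten}, innermost first, each application $f(t_1,\ldots,t_k)$
that is not a read. This means replacing it by $f'(\vec x)$, where
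$\vec x$ lists its variables and $f'$ is new, and adding
\[
\textstyle\bigwedge_j z_j=t_j\ \to\ f'(\vec x)=f(z_1,\ldots,z_k).
\]
Here $z_j$ is a new variable, except that if $t_j$ is a variable then
$z_j$ is $t_j$ and the equation is omitted. Finally pass to clausal form
over inequalities. A literal with a bare variable is equivalent to the
negation of a guard.

\section{Formats}\label{sec:formats}

For each sort $s$ there are two \emph{signed sorts over $s$}, written
$+s$ and $-s$. The opposite of a signed sort $\ell$ is written $-\ell$.

\begin{definition}
A \emph{shape} is a pair $(M,D)$, where $M$ is a finite nonempty
multiset of signed sorts and $D$ is a set of sorts. In the shape of a
guard $\sum a_ix_i\le t$, the multiset $M$ lists the sorts of the $x_i$
with the signs of the $a_i$, and $D$ is the set of sorts of the
variables of $t$.

An \emph{order guard} is a guard $x\le y$ with $x,y$ of the same sort. A
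\emph{ground bound} is a guard $ax\le t$ with $t$ ground. A
\emph{format} is a finite set $\Phi$ of shapes. It \emph{allows} all
order guards, all ground bounds, and all guards whose shape is
componentwise included in a member of $\Phi$. We denote by $\cC(\Phi)$
the class of finite sets of $\dZ$-clauses whose guards are allowed by
$\Phi$.
\end{definition}

Thus a format does not restrict the symbols, their arities, the number
of variables in a clause, or the formulas $\psi$.

\begin{definition}
The vertices of the graph $G(\Phi)$ are the signed sorts. For each
$(M,D)\in\Phi$, it has
\begin{itemize}
\item a \emph{link} $\ell\to-\ell'$ whenever the multiset
$\{\ell,\ell'\}$ is included in $M$;
\item \emph{read edges} $\ell\to+d$ and $\ell\to-d$ whenever $\ell\in M$
and $d\in D$.
\end{itemize}
Loops count as cycles. A \emph{knot} is a nonempty set $X$ of sorts such
that, for every $s\in X$, both $+s$ and $-s$ have an edge to a vertex
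over a sort of $X$.
\end{definition}

Intuitively, the edges leaving $+s$ show what the upper bounds on
variables of sort $s$ depend on, and those leaving $-s$ do the same for
lower bounds. A graph with a knot clearly has a cycle.

\begin{example}\label{ex:one}
Suppose there is one sort $s$. The format $\{(\{-s\},\{s\})\}$ allows
the guards $t\le x$ for all value terms $t$. Its graph has a loop at
$-s$ and no edge leaving $+s$, so it has no knot. Its class contains the
set consisting of
\[
f(x)\le x\to\false
\qquad\text{and}\qquad
\to\bigl(f(x)<f(y)\Rightarrow 2f(x)\le f(y)\bigr).
\]
This set is satisfied by letting $f(x)$ be the least of $1,2,4,\ldots$
that exceeds $x$. It has no Presburger-definable model, since the range
of $f$ is unbounded above and cannot be ultimately periodic. Adding the
shape $(\{+s\},\{s\})$ creates a knot. So does the shape
$(\{+s,-s\},\emptyset)$ of the guards $x\le y+c$.
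\end{example}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\Phi$ be a format.
\begin{enumerate}
\item If $G(\Phi)$ is acyclic, then from each $S\in\cC(\Phi)$ one can
compute a finite set of ground instances of $S$ that is equisatisfiable
with $S$.
\item If $G(\Phi)$ has a cycle but no knot, then $\cC(\Phi)$ contains an
unsatisfiable set all of whose finite sets of ground instances are
satisfiable.
\item If $G(\Phi)$ has a knot, then satisfiability for $\cC(\Phi)$ is
$\Sigma^1_1$-complete.
\end{enumerate}
In cases 1 and 2, satisfiability for $\cC(\Phi)$ is \nexp-complete.
Which case holds can be decided in time polynomial in $\Phi$ and the
number of sorts.
\end{theorem}

We first put the sets of a format without knots in normal form.

\begin{definition}
Fix an ordering of the sorts. A set of $\dZ$-clauses is \emph{oriented}
if each of its guards is an order guard or has the form
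\begin{equation}\label{eq:guard}
ax\le b_1y_1+\cdots+b_ry_r+t,
\end{equation}
where $r\ge0$, the $b_j$ are positive, $t$ is a value term, and either
$a=0$ (a \emph{lower guard}, in which $x$ is absent), or $a>0$ and every
variable on the right has a sort strictly before that of $x$ (an
\emph{upper guard on $x$}).
\end{definition}

To \emph{reverse} a sort $s$ is to replace every bare occurrence of a
variable $x$ of sort $s$ by $-x$. Models and ground instances of the old
and the new set correspond, by negating the arguments of sort $s$ of all
functions. The values of the constants are unchanged. Order guards and
ground bounds remain such, and in the format and its graph $+s$ and $-s$
are exchanged.

\begin{lemma}\label{lem:orient}
One can decide in polynomial time whether $G(\Phi)$ has a knot. If it
has none, one can order the sorts and reverse some of them so that every
set in $\cC(\Phi)$ becomes oriented.
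\end{lemma}

\begin{proof}
Let $X$ be the set of sorts not listed so far. While some vertex $\ell$
over a sort of $X$ has no edge to a vertex over $X$, choose $\ell$ and
append its sort to the list. If the process stops with $X\ne\emptyset$,
then $X$ is a knot. Otherwise every edge leaving a chosen vertex ends
over an earlier sort. There is then no knot, since the first sort of a
knot would contradict this.

In the latter case, reverse sorts so that all chosen vertices are
positive. Let $(M,D)$ be a shape of the resulting format with $+s\in M$.
The sorts in $D$ and those of the other members of $M$ precede $s$. If
another member of $M$ were positive, then symmetrically $s$ would
precede its sort, which is impossible. This gives the
form~\eqref{eq:guard}.
\end{proof}

\section{Instantiation of oriented sets}\label{sec:inst}

As in \cite{BMS,GdM}, we extend a model of the instances to all integers
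by rounding. Let $I$ be an interpretation and let $\rho_s:\dZ\to\dZ$ be
nondecreasing for each sort $s$. Define $I_\rho$ by
$f^{I_\rho}(n_1,\ldots,n_k)=f^I(\rho_{s_1}(n_1),\ldots,\rho_{s_k}(n_k))$.
For an assignment $\alpha$, let $\hat\alpha(x)=\rho_s(\alpha(x))$, where
$s$ is the sort of $x$. Then $I$ and $I_\rho$ agree on constants, and
for every value term $t$,
\begin{equation}\label{eq:round}
t^{I_\rho}(\alpha)=t^I(\hat\alpha).
\end{equation}

\begin{lemma}\label{lem:round}
Let $S$ be oriented. Assume that for every clause $\Lambda\to\psi$ of
$S$ and every $\alpha$ that satisfies $\Lambda$ in $I_\rho$, the
assignment $\hat\alpha$ satisfies in $I$ both this clause and the upper
and lower guards of $\Lambda$. Then $I_\rho$ is a model of $S$.
\end{lemma}

\begin{proof}
The $\rho_s$ are nondecreasing, so $\hat\alpha$ also satisfies the order
guards of $\Lambda$. Hence it satisfies $\psi$ in $I$. By
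\eqref{eq:round}, $\alpha$ satisfies $\psi$ in $I_\rho$.
\end{proof}

\subsubsection*{A finite scheme for acyclic formats.}

Assume that $G(\Phi)$ is acyclic and that $S\in\cC(\Phi)$ is oriented.
For each sort $s$ we define a finite set $V_s$ of ground terms and a
ground term $\chi_s$. A variable used as a subscript stands for its
sort. Given a guard \eqref{eq:guard}, we let $v_j$ range over $V_{y_j}$,
and $\sigma$ over the substitutions that map each variable $z$ of $t$
into $V_z\cup\{\chi_z\}$.
\begin{itemize}
\item $V_s$ consists of $0$ and of the terms
$\lfloor(\sum_j b_jv_j+t\sigma)/a\rfloor$, for all upper guards of $S$
in which $x$ has sort $s$.
\item $\chi_s$ is the maximum of $0$ and of the terms
$\lceil(a\chi_x-\sum_{j\ne i}b_jv_j-t\sigma)/b_i\rceil$, for all upper
and lower guards of $S$ and all $i$ such that $y_i$ has sort $s$. For a
lower guard the summand $a\chi_x$ is omitted.
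\end{itemize}
Attach $V_s$ to the vertex $+s$ and $\chi_s$ to the vertex $-s$. The
definition of each object refers only to objects attached to its
successors in $G(\Phi)$, so the recursion is well founded.

\begin{theorem}\label{th:finite}
Under these assumptions, $S$ is equisatisfiable with the set of its
instances in which each variable $z$ is replaced by a term of
$V_z\cup\{\chi_z\}$.
\end{theorem}

\begin{proof}
A model of $S$ satisfies the instances. Conversely, let $I$ satisfy
them, and put
\[
\rho_s(n)=\min\bigl(\{\chi_s^I\}\cup\{v^I\mid v\in V_s,\ v^I\ge n\}\bigr).
\]
This map is nondecreasing. Every $\hat\alpha$ is given by one of the
substitutions used, so it satisfies all clauses in $I$. Suppose that
$\alpha$ satisfies a guard \eqref{eq:guard} in $I_\rho$, and choose
$\sigma$ with $(t\sigma)^I=t^I(\hat\alpha)$. By Lemma~\ref{lem:round} it
suffices to show that $\hat\alpha$ satisfies the guard in $I$.

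Assume first that $\hat\alpha(y_i)=\chi_{y_i}^I$ for some $i$. For
$j\ne i$ there is $v_j\in V_{y_j}$ with $v_j^I\le\hat\alpha(y_j)$,
because $0\in V_{y_j}$ and $\chi_{y_j}^I\ge0$. By the definition of
$\chi_{y_i}$,
\[
\textstyle\sum_jb_j\hat\alpha(y_j)+t^I(\hat\alpha)\ \ge\ a\chi_x^I\ \ge\ a\hat\alpha(x).
\]
Otherwise, for every $j$ we have $\hat\alpha(y_j)=v_j^I\ge\alpha(y_j)$
for some $v_j\in V_{y_j}$. By \eqref{eq:round},
$a\alpha(x)\le\sum_jb_jv_j^I+(t\sigma)^I$. For a lower guard this is the
claim. For an upper guard it says that $\alpha(x)\le v^I$, where
$v=\lfloor(\sum_jb_jv_j+t\sigma)/a\rfloor\in V_x$. Hence
$\hat\alpha(x)\le v^I$, as required.
\end{proof}

When $\Phi$ is empty, $V_s$ consists of $0$ and the upper bounds, and
$\chi_s$ is at least as large as every lower bound. This is essentially
the scheme of \cite{EP10}.

\subsubsection*{An infinite scheme for all oriented sets.}

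Now let $S$ be any finite oriented set. Take new constants $\chi_i$ for
$i\in\dN$. For each upper guard $g$, written $ax\le e$, take a new
symbol $\beta_g$ with one argument for each variable of $e$. It is meant
to denote $\lfloor e/a\rfloor$. By recursion on the ordering of the
sorts, let $B_s$ consist of all the $\chi_i$ and of the formal terms
$\beta_g(u_1,\ldots,u_p)$, where $g$ is an upper guard on a variable of
sort $s$, the variables of $e$ are $z_1,\ldots,z_p$, and
$u_j\in B_{z_j}$.

A \emph{$B$-term} is a member of some $B_s$, or a term
$f(u_1,\ldots,u_k)$ where $f$ is a symbol of $S$ with argument sorts
$s_1,\ldots,s_k$ and $u_j\in B_{s_j}$. We introduce an integer unknown
$[u]$ for each $B$-term $u$. Let $\sigma$ map each variable $z$ into
$B_z$. For an expression $e$, we write $e\sigma$ for the result of
replacing each bare variable $z$ by $[z\sigma]$ and each read
$f(\vec z)$ by $[f(\vec z\sigma)]$.

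\begin{definition}
The system $E(S)$ consists of the following constraints.
\begin{enumerate}
\item[(E1)] $[\chi_i]<[\chi_j]$, for $i<j$.
\item[(E2)] $a[\beta_g(\vec z\sigma)]\le e\sigma<a[\beta_g(\vec z\sigma)]+a$,
for each upper guard $g$ as above and each $\sigma$.
\item[(E3)] $\bigwedge_j[u_j]=[u'_j]\Rightarrow[f(\vec u)]=[f(\vec u')]$,
for each symbol $f$ of $S$ and all $B$-terms $f(\vec u)$, $f(\vec u')$.
\item[(E4)] $C\sigma$, for each $C\in S$ and each $\sigma$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:infinite}
A finite oriented set $S$ has a model with given values of its constants
$c$ if and only if $E(S)$ has an integer solution with these values of
the unknowns $[c]$.
\end{theorem}

\begin{proof}
Given a model, interpret $\chi_i$ as $i$ and $\beta_g$ as
$\lfloor e/a\rfloor$, and let $[u]$ be the value of $u$.

Conversely, take a solution. By (E3) there is an interpretation $I$ with
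$f^I([u_1],\ldots,[u_k])=[f(\vec u)]$ for all $B$-terms $f(\vec u)$. Let
$\rho_s(n)$ be the least value $[u]\ge n$ with $u\in B_s$, which exists
by (E1). For each $\alpha$ there is $\sigma$ with
$\hat\alpha(z)=[z\sigma]$ for all $z$. So $\hat\alpha$ satisfies all
clauses in $I$, by (E4).

Suppose that $\alpha$ satisfies in $I_\rho$ an upper or lower guard $g$,
written $ax\le e$. The bare variables of $e$ have positive coefficients
and $\rho_s(n)\ge n$, so \eqref{eq:round} gives
$a\alpha(x)\le e^{I_\rho}(\alpha)\le e^I(\hat\alpha)$. Thus $\hat\alpha$
satisfies $g$ in $I$ if $g$ is a lower guard. If $g$ is an upper guard,
(E2) gives $\alpha(x)\le[\beta_g(\vec z\sigma)]$. As
$\beta_g(\vec z\sigma)\in B_x$, we get
$\hat\alpha(x)\le[\beta_g(\vec z\sigma)]$, and hence
$a\hat\alpha(x)\le e^I(\hat\alpha)$. Lemma~\ref{lem:round} applies.
\end{proof}

\section{Solving uniform systems}\label{sec:uniform}

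Let $A$ be a finite set of numbers and $J\subseteq\{1,\ldots,|A|\}$. We
denote by $A[J]$ the set of elements of $A$ whose ranks in $A$ belong to
$J$. For $T\subseteq J$, we denote by $T/J$ the set of ranks in $J$ of
the elements of $T$. Thus $(A[J])[T/J]=A[T]$.

\begin{definition}
A \emph{uniform system of width $m\ge1$} consists of a finite set $F$ of
symbols $f$ with arities $0\le k_f\le m$, and of a Boolean combination
$\varphi$ of linear inequalities with integer coefficients in the
unknowns $f(J)$, where $J\subseteq[m]$ and $|J|=k_f$. A \emph{solution}
interprets each $f$ as a function from the $k_f$-element subsets of
$\dN$ to $\dZ$, so that for every $m$-element set $A\subseteq\dN$, the
formula $\varphi$ holds when each $f(J)$ has the value $f(A[J])$.
\end{definition}

\begin{example}
Consider a nonnegative function $f$ on pairs. The requirement
$f(i,k)>f(j,k)$ for all $i<j<k$ has the solution $f(i,j)=j-i$. The
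requirement $f(i,j)>f(j,k)$ has none, although it can be met on every
finite set of indices.
\end{example}

Since the unknowns are integers, we may assume that $\varphi$ is built
with $\wedge$ and $\vee$ from atoms $L\ge0$. Here $L$ ranges over a
finite set $\cL$ of forms
\[
L=a_L+\sum_{f,J}a_{L,f,J}\,f(J).
\]
We write $L(A)$ for the value of $L$ at $A$. The next definition
separates the forms that are to stay bounded from those that are to
grow, and records the indices on which their growth depends.

\begin{definition}\label{def:cert}
A \emph{certificate} consists of:
\begin{itemize}
\item disjoint sets $\cL_0,\cL_1\subseteq\cL$ such that $\varphi$
evaluates to true when exactly the atoms $L\ge0$ with
$L\in\cL_0\cup\cL_1$ are declared true;
\item a nonempty \emph{support} $H_K\subseteq[m]$ for each $K\in\cL_1$;
\item a total preorder $\preceq$, with strict part $\prec$, on the
\emph{scales}, which are the pairs $(K,T)$ with $K\in\cL_1$,
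$T\subseteq\dN$ and $|T|=|H_K|$;
\item integers $c_f$ and $c_{K,f,P}$, for $f\in F$, $K\in\cL_1$ and
$P\subseteq[k_f]$ with $|P|=|H_K|$.
\end{itemize}
For a form $L$ and a scale $(K,T)$ with $T\subseteq[m]$, put
\[
L^0=a_L+\sum_{f,J}a_{L,f,J}\,c_f,
\qquad
L^{K,T}=\sum_{f,\ J\supseteq T}a_{L,f,J}\,c_{K,f,T/J}.
\]
The following conditions must hold.
\begin{enumerate}
\item[(C1)] If $h:T\cup T'\to\dN$ is increasing, then
$(K,T)\preceq(K',T')$ if and only if $(K,h(T))\preceq(K',h(T'))$.
\item[(C2)] If $\max T<\max T'$, then $(K,T)\prec(K',T')$.
\item[(C3)] If $L\in\cL_0$, then $L^0$ and all the $L^{K,T}$ are
nonnegative.
\item[(C4)] If $L\in\cL_1$, then $L^{L,H_L}\ge1$, and $L^{K,T}\ge0$
whenever $(L,H_L)\preceq(K,T)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sound}
Given a certificate, let $r(K,T)$ be the number of scales that are
$\preceq(K,T)$. For every sufficiently large integer $W$, the functions
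\begin{equation}\label{eq:canon}
f(A)=c_f+\sum_{K,P}c_{K,f,P}\,W^{r(K,A[P])}
\end{equation}
form a solution. In it, each symbol $f$ of arity $0$ has the value
$c_f$.
\end{lemma}

\begin{proof}
By (C2), $r(K,T)$ is finite. It is positive, and $r$ maps $\prec$ to
$<$. Substituting \eqref{eq:canon} into $L$ gives
\[
L(A)=L^0+\sum_{K,T}L^{K,T}\,W^{r(K,A[T])}.
\]
For $L\in\cL_0$ this is nonnegative by (C3). Let $L\in\cL_1$ and
$p=r(L,A[H_L])$. By (C4) and (C1), one summand is at least $W^p$, and
every negative summand has exponent at most $p-1$. So $L(A)\ge0$ as soon
as $W\ge|L^0|+\sum_{K,T}|L^{K,T}|$, a bound independent of $A$. As
$\varphi$ is monotone in its atoms, it holds at every $A$. The last
assertion holds because supports are nonempty.
\end{proof}

\subsubsection*{From solutions to certificates.}

We now fix a solution and construct a certificate in three steps. The
supports are defined as in the canonical Ramsey theorem of Erd\H os and
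Rado \cite{ER}, and (C2) comes from the classical fact that iterated
ultrapowers of $\dN$ are end extensions of one another (cf.\
\cite{Gaifman}). The coefficients come from limits in compact groups,
which make a solution invariant; compare the use of invariant solutions
over finite domains in \cite{KKOT}. We prove what we need directly.

Fix a nonprincipal ultrafilter $\cU$ on $\dN$, and take a variable $n_q$
ranging over $\dN$ for each $q\in\dQ$. A property of
$n_{q_1},\ldots,n_{q_p}$, where $q_1<\cdots<q_p$, holds \emph{almost
everywhere} (a.e.) if it holds for $\cU$-almost all $n_{q_1}$, for
$\cU$-almost all $n_{q_2}$, and so on, with the quantifiers nested in
this order. Unused variables do not matter, and this notion commutes
with the Boolean connectives. So every function of finitely many
variables with values in a compact Hausdorff space has a limit, namely
the unique point each neighborhood of which contains its value a.e.
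Limits of real functions are taken in $[-\infty,+\infty]$. Truth a.e.\
and limits are unchanged by an increasing renaming of the subscripts
$q$. We call this fact \emph{invariance}.

If $q<q'$, then $n_q<n_{q'}$ a.e. For $A\subseteq\dQ$ of the appropriate
size, we can therefore define, almost everywhere,
$f\at{A}=f(\{n_q\mid q\in A\})$ and $L\at{A}=L(\{n_q\mid q\in A\})$. We
have $L\at{A}=a_L+\sum a_{L,f,J}f\at{A[J]}$ a.e.

By invariance, $\lim L\at{A}$ does not depend on $A$. Put $L$ in $\cL_1$
if this limit is $+\infty$, and in $\cL_0$ if it is finite and
nonnegative. In the latter case $L\at{A}$ is a.e.\ equal to an integer
$b_L\ge0$. The remaining forms are negative a.e. Since $\varphi$ holds
a.e., the first item of Definition~\ref{def:cert} is satisfied.

\begin{lemma}\label{lem:const}
There are integers $c_f$ such that $L^0=b_L$ for all $L\in\cL_0$, and
$c_f$ is the value of $f$ whenever $k_f=0$.
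\end{lemma}

\begin{proof}
These requirements form a finite system of linear equations with integer
coefficients. For each $p\ge1$, the residue of $f\at{A}$ modulo $p$ has
a limit in $\dZ/p\dZ$, which does not depend on $A$. These limits solve
the system modulo $p$. By the Smith normal form, a system that is
solvable modulo every $p$ is solvable in $\dZ$.
\end{proof}

For a.e.\ positive functions $u$ and $v$, write $u\lesssim v$ if
$u\le\lambda v$ a.e.\ for some integer $\lambda$. This is a total
preorder. We write $\asymp$ for its equivalence and $\ll$ for its strict
part; thus $u\ll v$ means $\lim u/v=0$.

Say that $A'$ is obtained from an $m$-element set $A\subseteq\dQ$ by
\emph{raising position $j$} if the $j$-th element is replaced by a
greater one that still has rank $j$. For $K\in\cL_1$, invariance shows
that which of
\[
K\at{A}\ll K\at{A'},\qquad K\at{A}\asymp K\at{A'},\qquad K\at{A'}\ll K\at{A}
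\]
holds depends only on $K$ and $j$. Let $H_K$ be the set of positions $j$
for which $\asymp$ does not hold.

\begin{lemma}\label{lem:supp}
Let $K,K'\in\cL_1$ and let $A,A'$ be $m$-element subsets of $\dQ$.
\begin{enumerate}
\item If $A[H_K]=A'[H_K]$, then $K\at{A}\asymp K\at{A'}$.
\item $H_K$ is nonempty.
\item If $\max A[H_K]<\max A'[H_{K'}]$, then $K\at{A}\ll K'\at{A'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $A^*$ be the set whose $j$-th element is the larger of the $j$-th
elements of $A$ and $A'$. It is reached from each of $A$ and $A'$ by
raising positions $m,m-1,\ldots,1$ in turn, where necessary. No position
in $H_K$ is raised.

2. Choose $A$ entirely below $A'$. For fixed values of the variables of
$A$, the function $K\at{A'}$ tends to $+\infty$. So
$K\at{A}\ll K\at{A'}$, and $H_K\ne\emptyset$ by item 1.

3. Let $z=\max A'[H_{K'}]$. By item 1 and the density of $\dQ$, we may
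assume that all of $A$ lies below $z$. Suppose for a contradiction that
$0\le K'\at{A'}\le\lambda K\at{A}$ a.e. Let $A''$ be obtained from $A'$
by raising the position of $z$, and let $Y$ be the set of elements of
$A\cup A'$ below $z$. The variables of $Y$ are quantified before all the
others. For almost all values $\nu$ of these variables,
$\lambda K\at{A}$ is a fixed integer, and $K'\at{A'}$ lies between $0$
and this integer a.e.\ in the remaining variables. It is therefore equal
to a single integer $\kappa(\nu)$ a.e.\ in the remaining variables. With
$\nu$ fixed, $K'\at{A''}$ is obtained from $K'\at{A'}$ by an increasing
renaming of the remaining variables, so it is also a.e.\ equal to
$\kappa(\nu)$. Hence $K'\at{A'}=K'\at{A''}$ a.e. This is impossible,
because the position of $z$ belongs to $H_{K'}$.
\end{proof}

We temporarily allow scales $(K,T)$ with $T\subseteq\dQ$. Each such $T$
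is of the form $A[H_K]$. Define
\[
(K,A[H_K])\preceq(K',A'[H_{K'}])
\quad\text{if and only if}\quad
K\at{A}\lesssim K'\at{A'}.
\]
By Lemma~\ref{lem:supp}, this is a well-defined total preorder
satisfying (C2). An increasing map between finite subsets of $\dQ$
extends to an increasing map on $\dQ$. So invariance yields (C1), also
for maps with values in $\dQ$.

It remains to find the coefficients $c_{K,f,P}$. They cannot simply be
read off as limits of quotients $f/K$, because $f$ may be far larger
than $K$. We instead take finite differences and pass to the limit
modulo $1$.

\begin{lemma}\label{lem:coeff}
Fix $K\in\cL_1$. Let $\Pi$ be the set of pairs $(L,T)$, with
$T\subseteq[m]$ and $|T|=|H_K|$, such that either $L\in\cL_0$, or
$L\in\cL_1$ and $(L,H_L)\preceq(K,T)$. There are integers $c_{K,f,P}$
such that $L^{K,T}\ge0$ for all $(L,T)\in\Pi$, and $K^{K,H_K}\ge1$.
\end{lemma}

\begin{proof}
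Write $H=H_K=\{h_1<\cdots<h_d\}$, and let $w=K\at{[m]}$, where $[m]$ is
viewed as a subset of $\dQ$. Put $h'_j=h_j+\frac13$ if raising position
$h_j$ makes $K$ smaller in the sense of $\ll$, and $h'_j=h_j-\frac13$
otherwise. For $R\subseteq[d]$, let $H^R$ be $H$ with $h_j$ replaced by
$h'_j$ for all $j\in R$. Performing these replacements in $[m]$ one at a
time shows that
\begin{equation}\label{eq:drop}
(K,H^R)\prec(K,H)\qquad\text{if }R\ne\emptyset.
\end{equation}
Put $h_0=0$, and for $0\le j\le d$ let $O_j$ be the open rational
interval $(h_j+\frac13,h_j+\frac23)$. For each $d$-element set
$T\subseteq[m]$, choose an $m$-element set
$A_T\subseteq H\cup O_0\cup\cdots\cup O_d$ with $A_T[T]=H$. Let $A_T^R$
be $A_T$ with $H$ replaced by $H^R$. This changes no ranks, so
$A_T^R[T]=H^R$. Define
\[
\Delta(f,J,T)=\sum_{R\subseteq[d]}(-1)^{|R|}f\at{A_T^R[J]},
\qquad
\Delta(L,T)=\sum_{R\subseteq[d]}(-1)^{|R|}L\at{A_T^R}.
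\]
If the $j$-th element of $T$ is not in $J$, the terms of $\Delta(f,J,T)$
cancel in pairs, by adding $j$ to $R$ or removing it. The constant $a_L$
also cancels, as $d\ge1$. Therefore
\begin{equation}\label{eq:delta}
\Delta(L,T)=\sum_{f,\ J\supseteq T}a_{L,f,J}\,\Delta(f,J,T)\qquad\text{a.e.}
\end{equation}

We first evaluate the left-hand side. Let $(L,T)\in\Pi$. If $L\in\cL_0$,
then $\lim L\at{A_T^R}/w=0$ for every $R$. If $L\in\cL_1$, then (C1),
applied to the increasing bijection from $[m]$ to $A_T^R$, gives
$(L,A_T^R[H_L])\preceq(K,H^R)$. So $L\at{A_T}\lesssim w$, and
$L\at{A_T^R}\ll w$ for $R\ne\emptyset$ by \eqref{eq:drop}. In both
cases,
\[
b_{L,T}:=\lim\Delta(L,T)/w=\lim L\at{A_T}/w
\]
is finite and nonnegative. Moreover $(K,H)\in\Pi$, and $b_{K,H}>0$
because $K\at{A_H}\asymp w$ by Lemma~\ref{lem:supp}.

We turn to the right-hand side. If $T\subseteq J$, the set $A_T[J]$
consists of $H$ and of some points of each $O_j$. The number of points
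in each $O_j$ is determined by $k_f$ and $P=T/J$. The intervals $O_j$
contain no integer and none of the $h'_i$. Hence any two functions
$\Delta(f,J,T)/w$ with the same $f$ and $P$ differ by an increasing
renaming that fixes $[m]$ and the $h'_i$. For each real $\theta$, the
limit of $\theta\Delta(f,J,T)/w$ in the compact group $\dR/\dZ$
therefore depends only on $\theta$, $f$ and $P$. Call it
$\zeta_{f,P}(\theta)$.

Let $\mathbf M$ be the integer matrix of the linear map that sends
$(c_{K,f,P})_{f,P}$ to $(L^{K,T})_{(L,T)\in\Pi}$, and let
$b=(b_{L,T})_{(L,T)\in\Pi}$. Multiplying \eqref{eq:delta} by $\theta/w$
and taking limits in $\dR/\dZ$, we obtain
\[
\theta b\equiv\mathbf M\,\zeta(\theta)\pmod 1
\qquad\text{for every }\theta\in\dR.
\]
If $\mu$ is an integer row vector with $\mu\mathbf M=0$, then
$\theta\mu b$ is an integer for every real $\theta$, so $\mu b=0$. The
real left kernel of $\mathbf M$ is spanned by integer vectors. It
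follows that $b=\mathbf Mc$ for a real vector $c$. A positive multiple
of $c$ satisfies $\mathbf Mc\ge0$ and $(\mathbf Mc)_{K,H}\ge1$. This
system has rational coefficients, so it has a rational solution, and
clearing denominators gives an integer one.
\end{proof}

We obtain the main result of this section.

\begin{theorem}\label{th:uniform}
A uniform system has a solution if and only if it has a certificate, and
it then has a solution of the form \eqref{eq:canon}. One can compute, in
time $(|\varphi|+|F|)^{O(1)}2^{O(m)}$, an existential Presburger formula
defining the set of tuples of values that the symbols of arity $0$ take
in solutions.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:const}, \ref{lem:supp} and \ref{lem:coeff}, a
solution yields a certificate in which $c_f$ is the value of $f$ for
each $f$ of arity $0$. Lemma~\ref{lem:sound} gives the converse.

It remains to express the existence of a certificate. By (C1), the
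preorder is determined by its restriction to the scales $(K,T)$ with
$T\subseteq[3m]$. Conversely, take a total preorder on these scales that
satisfies (C2), and (C1) for maps into $[3m]$. Extend it by comparing
any two scales as their images under an increasing map into $[3m]$ are
compared. The extension is well defined and total, and it satisfies (C1)
and (C2). It is transitive, since three scales involve at most $3m$
indices.

Use $0/1$ variables for the choice of $\cL_0$, $\cL_1$ and the supports.
For each $K\in\cL$, use an integer variable for each nonempty
$T\subseteq[3m]$, representing the place of $(K,T)$ in the restricted
preorder, and integer variables $c_{K,f,P}$ for all $f$ and all nonempty
$P\subseteq[k_f]$. Add the variables $c_f$. Each condition of
Definition~\ref{def:cert}, made conditional on the relevant choices, is
a Boolean combination of linear inequalities in these variables. Their
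total size is within the stated bound. Finally, quantify all variables
except the $c_f$ with $k_f=0$.
\end{proof}

\section{Proof of the classification}\label{sec:proof}

We first combine the results of the two previous sections.

\begin{theorem}\label{th:decide}
Let $\Phi$ be a format over $n$ sorts such that $G(\Phi)$ has no knot,
and let $S\in\cC(\Phi)$ have size $N\ge2$. In time $2^{N^{O(n)}}$ one
can compute an existential Presburger formula defining the set of tuples
of values that the constants of $S$ take in its models.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:orient} we may assume that $S$ is oriented. By
Theorem~\ref{th:infinite} it suffices to treat $E(S)$. The
\emph{indices} of a $B$-term or a constraint are the $i$ such that
$\chi_i$ occurs in it. A $B$-term is a tree of depth at most $n+1$ and
branching at most $N$, so it has at most $N^{n+1}$ indices. Every
constraint has at most $m=2N^{n+1}$ indices.

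Let $F$ be the finite set of $B$-terms whose set of indices is $[k]$ for
some $k\ge0$, and give such a term the arity $k$. The constants of $S$
have arity $0$. Each $B$-term $u$ arises from a unique $f\in F$ by the
increasing renaming of $[k_f]$ onto the set $A$ of indices of $u$. We
identify the unknown $[u]$ with $f(A)$. Let $\varphi$ be the conjunction
of the constraints whose indices lie in $[m]$. The system $E(S)$ is
closed under increasing renamings of indices, and each of its
constraints is the image of a conjunct of $\varphi$ under an increasing
map $[m]\to\dN$. So the solutions of $E(S)$ are exactly those of the
uniform system $(F,\varphi)$.

A $B$-term with indices in $[m]$ has $N^{O(n)}$ nodes, with $N^{O(n)}$
possible labels. Each constraint is specified by $O(N)$ such terms and a
clause, guard or symbol of $S$. Hence $F$ and $\varphi$ can be computed
in time $2^{N^{O(n)}}$, and Theorem~\ref{th:uniform} applies.
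\end{proof}

We turn to the negative results. If $\ell$ is $+s$ or $-s$ and $x$ has
sort $s$, we write $\ell(x)$ for $x$ or $-x$ respectively. Call an
inequality \emph{available} if it is equivalent to an existentially
quantified conjunction of guards allowed by $\Phi$. Available
inequalities can be used to the left of $\to$, the quantified variables
becoming new variables of the clause.

A link $\ell\to\ell'$ means that the guards $\ell(x)\le\ell'(y)+c$ are
allowed, for all $c\in\dZ$. A read edge from $\ell$ to a vertex over $d$
means that the guards $\ell(x)\le t$ are allowed, for all value terms
$t$ whose variables have sort $d$. Chaining these guards gives the
following two facts.
\begin{enumerate}
\item[(A1)] If a cycle of links passes through a vertex over $s$, then
$x\le y+c$ is available for $x,y$ of sort $s$ and all $c\in\dZ$.
\item[(A2)] If a path from $\ell$ consists of zero or more links
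followed by a read edge to a vertex over $d$, then $\ell(x)\le t$ is
available for every value term $t$ whose variables have sort $d$.
\end{enumerate}

\begin{proposition}\label{prop:noncompact}
If $G(\Phi)$ has a cycle but no knot, then some $S\in\cC(\Phi)$ is
unsatisfiable although every finite set of ground instances of $S$ is
satisfiable.
\end{proposition}

\begin{proof}
Each link $\ell\to\ell'$ comes with the link $-\ell'\to-\ell$, so the
sorts on a cycle of links would form a knot. The cycle therefore
contains a read edge. Cut it after each read edge, and let
$\ell_1,\ldots,\ell_r$ be the initial vertices of the pieces, with
subscripts taken modulo $r$. By (A2), $\cC(\Phi)$ contains a set $S$
expressing
\[
\bigwedge_{i=1}^r\ell_i(x_i)\le f_i(x_{i+1})\ \to\ \false
\]
together with the clauses
$\to\bigl(f_i(x)<f_i(y)\Rightarrow 0\le g_i(x)<g_i(y)\bigr)$ for
$1\le i\le r$. The latter force each $f_i$ to be bounded below, since
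otherwise $g_i$ would yield an infinite descending sequence of
nonnegative integers. Choosing each $x_i$ with
$\ell_i(x_i)\le\min f_i$ then violates the first clause. So $S$ is
unsatisfiable.

Let $\dZ^*$ be a countable proper elementary extension of
$(\dZ,+,\le,0,1)$, and let $\omega$ be an infinite positive element. The
elements $\lfloor q\omega\rfloor$, for positive rationals $q$, are
positive and densely ordered. Hence there is an increasing map $h$ from
$\dZ^*$ into its positive part. Put $f_i(x)=\ell_{i+1}(x)-1$ and
$g_i=h\circ f_i$. Adding up the guards of the first clause gives
$0\le-r$, so that clause holds in $\dZ^*$. The other clauses clearly
hold as well. Thus every finite set of ground instances of $S$ is
satisfiable in $\dZ^*$. By Ackermann's reduction this is expressed by a
Presburger sentence, which is then also true in $\dZ$.
\end{proof}

The proof shows more: $S$ cannot be refuted by any calculus that is
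sound for all models of Presburger arithmetic.

\begin{proposition}\label{prop:knot}
If $G(\Phi)$ has a knot, then satisfiability for $\cC(\Phi)$ is
$\Sigma^1_1$-complete.
\end{proposition}

\begin{proof}
Satisfiability is in $\Sigma^1_1$ by its definition. For hardness, we
first construct a satisfiable set in $\cC(\Phi)$ that forces a unary
symbol $\tau_s$, with argument sort $s$, to denote the identity. Let $X$
be a knot, and for each vertex over $X$ select one edge to a vertex over
$X$.

If the selected links contain a cycle, let $s$ be a sort on it. By (A1)
we may use the clauses
\[
x=0\to\tau_s(x)=0,\qquad y=x+1\to\tau_s(y)=\tau_s(x)+1.
\]
Otherwise, following the selected edges from any vertex over $X$ leads
to a read edge. By (A2), for each $s\in X$ there are $s',s''\in X$ such
that we may use $x=0\to\tau_s(x)=0$ and, for $\delta\in\{1,-1\}$,
\[
\tau_{s''}(z)+\delta\le x\ \wedge\ x\le\tau_{s'}(y)+\delta
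\ \to\
\bigl(\tau_{s'}(y)=\tau_{s''}(z)\Rightarrow\tau_s(x)=\tau_{s'}(y)+\delta\bigr).
\]
Take these clauses for all $s\in X$. They hold when every $\tau_s$ is
the identity. Conversely, suppose that in a model $\tau_s(p)=p$ for all
$s\in X$. Taking $y=z=p$ and $x=p+\delta$ gives
$\tau_s(p+\delta)=p+\delta$ for all $s\in X$. By induction from $p=0$,
every $\tau_s$ is the identity.

Now let $S$ be any finite set of $\dZ$-clauses over the single sort $s$,
not containing the symbols just used. Replace each clause
$\Lambda\to\psi$ by $\to(\Lambda'\Rightarrow\psi)$, where $\Lambda'$ is
$\Lambda$ with each bare variable $x$ replaced by $\tau_s(x)$, and add
the clauses above. The result is in $\cC(\Phi)$ and is equisatisfiable
with $S$. By Section~\ref{sec:prelim}, satisfiability of arbitrary
sentences of linear integer arithmetic with uninterpreted symbols thus
reduces to satisfiability for $\cC(\Phi)$. Halpern \cite{Halpern} proved
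that the set of Presburger sentences with an additional unary predicate
that hold in the natural numbers under every interpretation of the
predicate is $\Pi^1_1$-complete. The result follows by negating these
sentences and relativizing them to the nonnegative integers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Item 1 follows from Lemma~\ref{lem:orient} and Theorem~\ref{th:finite}.
Items 2 and 3 are Propositions~\ref{prop:noncompact} and
\ref{prop:knot}. The cases are distinguished by cycle detection and
Lemma~\ref{lem:orient}.

For a fixed format without knots, Theorem~\ref{th:decide} produces in
exponential time an instance of a problem in NP. So satisfiability is in
\nexp. For the lower bound, recall that satisfiability of sentences
$\exists\vec y\,\forall\vec x\,\theta$, with $\theta$ quantifier-free
and without equality or function symbols, is \nexp-hard \cite{Lewis}.
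Such a sentence is satisfiable if and only if it has a model with domain
$\dZ$. It is therefore equisatisfiable with the clause
$\bigwedge_j y_j=c_j\to\theta'$, where the $c_j$ are constants and
$\theta'$ replaces each atom $p(\vec z)$ by $p(\vec z)\ge1$. The guards
of this clause are ground bounds, which every format allows.
\end{proof}

\subsubsection*{Summary.}

Given a finite set $S$ of $\dZ$-clauses, the procedure is as follows.
\begin{enumerate}
\item Collect the shapes of its guards other than order guards, and
apply Lemma~\ref{lem:orient}. If a knot is found, the method does not
apply.
\item If the graph is acyclic, generate the instances of
Theorem~\ref{th:finite}.
\item Otherwise, generate the constraints of $E(S)$ over
$\chi_1,\ldots,\chi_m$, and write down the conditions for a certificate.
\item Submit the resulting quantifier-free formula to an SMT solver.
\end{enumerate}

\section{Applications}\label{sec:appl}

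\subsubsection*{Arrays that store indices.}

Once writes are eliminated, the array property fragment with integer
elements \cite{BMS} lies in the class of the empty format. Flattening a
nested read such as $a(b(i))$ creates read edges from both vertices over
the argument sort of $a$ to the sort of $i$. If such nestings are
stratified, as in the finite essentially uninterpreted fragment of
\cite{GdM} over linear integer arithmetic, the graph is acyclic.

Cycles without knots arise when two arrays refer to each other's
indices. Consider a sparse matrix whose row $i$ is stored at positions
$\mathit{lo}(i),\ldots,\mathit{hi}(i)$, where $\mathit{col}(j)$ is the
column of the entry at position $j$. The matrix is lower triangular if
\[
1\le i\le n\ \wedge\ \mathit{lo}(i)\le j\le\mathit{hi}(i)\ \wedge\
i\le\mathit{col}(j)-1\ \to\ \false.
\]
Give $i$ the sort $r$ and $j$ the sort $p$. Each sort depends on the
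other. But no edge leaves $-r$, and the edges leaving $+p$ and $-p$ end
over $r$. So there is no knot, and the clause is oriented by reversing
$r$ and placing it first. In this example the ranges of the variables
are bounded, and the constants $\chi_i$ are then unnecessary.

\begin{proposition}
Let $S$ be a finite oriented set in which each clause contains an upper
guard on each of its variables. Let $B_s^0$ be the finite set of terms
of $B_s$ that contain no $\chi_i$, where $\beta_g$ is read as the
corresponding quotient $\lfloor e/a\rfloor$. Then $S$ is equisatisfiable
with the set of its instances in which each variable $z$ is replaced by
a term of $B_z^0$.
\end{proposition}

\begin{proof}
Let $I$ satisfy the instances. Let $\rho_s(n)$ be the least value
$u^I\ge n$ with $u\in B_s^0$, or $n$ if there is none. This map is
nondecreasing, and $\rho_s(n)\ge n$. Suppose that $\alpha$ satisfies the
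guards of a clause in $I_\rho$. As in Theorem~\ref{th:infinite}, we have
$a\alpha(x)\le e^I(\hat\alpha)$ for each of its upper and lower guards
$ax\le e$. In particular, $\hat\alpha$ satisfies the lower guards in
$I$.

We show by induction on the sorts that, for each variable $x$ of the
clause, $\hat\alpha(x)$ is the value of a term of $B_x^0$ and
$\hat\alpha$ satisfies the upper guards on $x$. Let $ax\le e$ be such a
guard; there is at least one. By the induction hypothesis,
$\lfloor e^I(\hat\alpha)/a\rfloor$ is the value of a term of $B_x^0$. It
is at least $\alpha(x)$, which gives both claims. So $\hat\alpha$
satisfies the clause in $I$, and Lemma~\ref{lem:round} applies. The
converse is clear.
\end{proof}

\subsubsection*{Stratified classes with functions of range $\dZ$.}

In \cite{EP10}, integer constraints are added to the stratified classes
of \cite{ARS}, under the assumption that functions of range $\dZ$ take
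only integer arguments. For stratified signatures we can admit arbitrary
arguments. Consider a signature with one integer sort and finitely many
\emph{free} sorts, which denote arbitrary nonempty sets. Assume that the
free sorts are ordered so that the free argument sorts of a symbol of
free range precede that range. Symbols of range $\dZ$ are unrestricted.

\begin{corollary}
Over such a signature, satisfiability is decidable for finite sets of
universally quantified clauses $\Lambda\to\psi$ in which:
\begin{itemize}
\item every integer argument of an uninterpreted symbol is a variable or
is ground;
\item $\psi$ is a Boolean combination of equations between terms of free
sorts and of linear inequalities without bare variables;
\item every atom of $\Lambda$ is an order guard, a ground bound, or an
inequality $t\le x$, where $t$ is any linear integer term without bare
variables.
\end{itemize}
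\end{corollary}

\begin{proof}
Treat each free sort $s$ as a new sort denoting $\dZ$. Replace each
equation $u=v$ of sort $s$ by $e_s(u)=e_s(v)$, where $e_s$ is new, and
add clauses stating that every original symbol respects these
equivalence relations. A model of the new set yields a model of the old
one by taking quotients. Conversely, the old set is universal, so if it
is satisfiable it has a model in which each free sort is countable.
Each such sort is a quotient of $\dZ$, and the functions can be lifted.

After flattening, no edge leaves the positive vertex over the original
integer sort, so no knot contains that sort. Every edge that leaves a
vertex over a free sort ends over an earlier free sort or over the
integer sort, so no knot consists of free sorts either.
Theorem~\ref{th:decide} applies.
\end{proof}

This class contains, for example, the axiom
$\mathit{dim}(a)\le i\to\mathit{select}(a,i)=\bot$, quantified over all
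arrays $a$ and all indices $i$, together with universally quantified
linear constraints on the dimensions. The \emph{store} symbol is not
stratified, and is not covered.

\section{Discussion}

We have classified the formats of guards for linear integer arithmetic
with uninterpreted functions. Finite instantiation is complete exactly
when the graph of the format is acyclic, and satisfiability is decidable
exactly when it has no knot. Between these two boundaries lie classes
that ground instantiation cannot decide, but that have the same
complexity as the class of the empty format.

A format ignores the values of coefficients and the way in which guards
are combined in a clause. Our negative results therefore leave room for
decidable classes defined by such features, as in \cite{HIV}. It would
be interesting to combine restrictions of this kind with the absence of
knots in the rest of the problem. Another question is what happens over
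the reals. The proofs use discreteness both to round to a least
instantiation point and to obtain (C2), and neither step carries over
directly. Finally, the procedure has not been implemented. The width $m$
in Theorem~\ref{th:decide} is a worst-case bound, and a practical
version would have to generate terms and scales on demand.

\end{document}
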